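# Nash Equilibria without Blame Are Undecidable in Deterministic Three-Player Mean-Payoff Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brihaye, De Pril and Schewe showed that turn-based mean-payoff games with $k$ agents on a finite graph have Nash equilibria in which each agent uses one main strategy and $k-1$ minor strategies, one for each possible deviator. We ask whether a single minor strategy is enough when it may depend on the time. The agents then know the current vertex, the time, and whether somebody has deviated, but they do not record who. We show that such *blame-free* equilibria need not exist in three-player mean-payoff games, and that their existence is undecidable. The games have no chance moves and no simultaneous moves, and no constraint is placed on the equilibrium costs. The same holds for Markov equilibria, pure or randomised. Even when a blame-free equilibrium with a finite clock exists, the size of the clock has no computable bound. For blame-free equilibria, three is the least number of players for which any of this happens.

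## 1 Introduction

Nash equilibria in games on graphs are usually built from threats. The agents agree on a play, and the first agent who leaves it is punished by all the others. Brihaye, De Pril and Schewe [6] showed that this is cheap to implement. For a large class of cost games, including mean-payoff games, $|V|+|\Pi|$ memory states suffice, where $V$ is the set of vertices and $\Pi$ the set of players.

The two summands have different roles. The first pays for a clock that runs along the agreed play, so that a deviation is noticed. The second pays for the name of the deviator, which selects the minor strategy used against him. In a distributed system, a clock and an alarm may well be available when a way to attribute faults is not. It is therefore natural to ask whether the second summand can be dropped at the price of a larger clock.

*Our contribution.* We call a strategy profile *blame-free* if it follows an agreed play and, after any deviation, switches to one fixed rule that depends only on the current vertex and the time. Pure *Markov* profiles, which do not even use the alarm, are a special case. For three-player mean-payoff games we prove the following.

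- Blame-free Nash equilibria need not exist, and the set of games that have one is not recursively enumerable. This is also true for Markov equilibria, pure or randomised, and for the existence of blame-free $\varepsilon$-equilibria for all $\varepsilon>0$ (Theorem 6).
- The existence of a blame-free equilibrium with a finite clock is undecidable too. No computable function of the size of the game bounds the clock that is needed (Theorem 7).

The few states that name the deviator thus separate a linear memory bound from no computable bound at all. With two players, the construction of [6] already gives a blame-free equilibrium, so the number of players is optimal.

The idea of the proof is to let two different deviators reach the same vertices at the same times. Deterring the first forces the moves at these vertices to be coordinated. Against the second, the other players must then act as if they could not see the current vertex.

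*Related work.* Equilibria sustained by threats in limit-average games go back to Thuijsman and Raghavan [14]. Main [13] obtained memory bounds independent of the graph for reachability and shortest-path games. Alluwaym, Main and Schewe [1] removed memory altogether for several qualitative objectives by using randomisation.

Positional equilibria can fail to exist in two-player mean-payoff games [9]. Boros, Gurvich, Milanič, Oudalov and Vičič [3] gave a three-player game with terminal payoffs that has no stationary equilibrium, pure or randomised. Our Example 4 is their game with one extra loop, which defeats time-dependent strategies as well.

Ummels and Wojtczak [15] studied equilibria with *prescribed payoffs* in limit-average games. That problem is NP-complete for pure and for positional strategies, and undecidable for randomised ones. Zero-sum mean-payoff games are undecidable when the current vertex is *hidden* [7], and the link with weighted automata used there is also behind our reduction. Equilibria under imperfect monitoring in concurrent games are studied in [4,5]. To our knowledge, undecidability was not previously known for the plain existence of an equilibrium of any of the above kinds in deterministic turn-based mean-payoff games with a visible current vertex.

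We reduce from problems of Kari [11] and Krob [12]. The representation of points by averages along rows of letters is borrowed from Kari's tilings. Attaching a game without equilibria in order to remove a payoff constraint is a standard device.

*Organization of the paper.* Section 2 gives the model, the problems and a first negative example. Section 3 proves the main results. Section 4 turns to the classical objectives considered in [6]. Randomised strategies are treated in the Appendix.

## 2 General Background

**Definition 1.** A *cost game* consists of a finite set $\Pi$ of players, a finite directed graph $(V,E)$ in which every vertex has a successor, a partition $(V_i)_{i\in\Pi}$ of $V$, and for each player a function $\mathrm{Cost}_i$ from infinite paths (*plays*) to $\mathbb R\cup\{\pm\infty\}$. It is a *mean-payoff game* if there are prices $\pi_i:E\to\mathbb Q$ such that
$$\mathrm{Cost}_i(\rho)=\limsup_{n\to\infty}\frac1n\sum_{t<n}\pi_i(\rho_t,\rho_{t+1}).$$

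All our games have an initial vertex $v_0$, which is visited at time $0$. A *history* is a finite path from $v_0$. A *strategy* of player $i$ chooses a successor after each history that ends in $V_i$. Strategies are pure unless we say otherwise.

A profile is an *$\varepsilon$-equilibrium* if no player can lower his cost by more than $\varepsilon$ by changing his strategy. A *Nash equilibrium* is a $0$-equilibrium. Deviations always range over all strategies. A *sink* is a vertex whose only outgoing edge is a loop; its owner is irrelevant.

**Definition 2.** A *schedule* is a map $\tau:V\times\mathbb N\to V$ with $(v,\tau(v,t))\in E$ for all $v,t$. Given a play $\rho$ from $v_0$, the *blame-free profile* $[\rho,\tau]$ prescribes, after the history $h=h_0\ldots h_t$, the move to
$$\begin{cases}\rho_{t+1}&\text{if $h$ is a prefix of $\rho$,}\\ \tau(h_t,t)&\text{otherwise.}\end{cases}$$
The profile is *Markov* if $\tau(\rho_t,t)=\rho_{t+1}$ for all $t$. It has a *clock of size $m$* if the sequence $(\rho_t,\tau(\cdot,t))_{t\in\mathbb N}$ is ultimately periodic, with preperiod and period adding up to at most $m$. It is *finite-state* if it has a clock of some size.

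A blame-free profile with a clock of size $m$ can be run on $2m$ memory states, namely a counter and an alarm bit. In a *randomised Markov profile*, the move from $v$ at time $t$ is drawn from a distribution that depends only on $(v,t)$, and the players minimise their expected costs.

*Remark 3.* Every two-player mean-payoff game has a blame-free Nash equilibrium with a clock of size $|V|$. Let $\sigma_i^\star$ and $\sigma_{-i}^\star$ be positional optimal strategies of player $i$ and of his opponents in the zero-sum game for $\mathrm{Cost}_i$. Let $\rho$ be the outcome of $(\sigma_1^\star,\sigma_2^\star)$, and put $\tau(v,t)=\sigma_{-i}^\star(v)$ for $v\notin V_i$. A deviator then meets the same response as in the equilibrium of [6].

We study the following questions.

**Problem 1.** Given a cost game, does it have a blame-free Nash equilibrium?

**Problem 2.** Does it have a finite-state one, and how large must the clock be?

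**Example 4.** The three-player mean-payoff game $\mathcal N$ has initial vertex $s$, three further decision vertices, and sinks $x,y,z$.

| vertex | owner | successors |
|---|---|---|
| $s$ | 3 | $s,\ u,\ b$ |
| $u$ | 1 | $a,\ z$ |
| $a$ | 1 | $b,\ x$ |
| $b$ | 2 | $a,\ y$ |

The prices $(\pi_1,\pi_2,\pi_3)$ are zero except on the following edges.

| loop at $s$ | $(a,b)$ and $(b,a)$ | loop at $x$ | loop at $y$ | loop at $z$ |
|---|---|---|---|---|
| $(0,0,1)$ | $(3,0,-2)$ | $(2,2,-3)$ | $(0,1,0)$ | $(1,0,-1)$ |

These five vectors are the possible costs of a play. Player 3 secures a cost of at most $0$ by leaving $s$. Without the loop at $s$, this is the game of [3] up to renaming.

**Lemma 5.** *For $\varepsilon<1$, the game $\mathcal N$ has no blame-free $\varepsilon$-equilibrium.*

*Proof.* Given $[\rho,\tau]$, we find a deviation that saves at least $1$.

1. *$\rho$ stays at $s$.* Player 3 leaves $s$.
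2. *$\rho$ ends in the cycle on $a,b$.* Player 1 moves from $a$ to $x$.
3. *$\rho$ ends in $x$.* If $\rho$ visits $b$, player 2 moves from $b$ to $y$. Otherwise $\rho$ visits $u$, and player 1 moves from $u$ to $z$.
4. *$\rho$ ends in $y$.* Let $m\ge1$ be the last time at which $\rho$ is at $b$. If $\tau(a,t)=b$ for all $t>m$, player 2 obtains the cycle by always moving to $a$. Otherwise $\tau(a,t)=x$ for some $t>m$. Player 3 then waits at $s$ so as to enter $u$ at time $t-1$. The play moves on to $z$, or is at $a$ at time $t$. In the latter case it has left $\rho$, because $\rho_t=y$, so it moves on to $x$. Player 3 pays at most $-1$ instead of $0$.
5. *$\rho$ ends in $z$.* Let $\rho_m=u$. If $\tau(b,t)=y$ for some $t\in\{m+2,m+4,\ldots\}$, player 1 obtains $y$ by moving from $u$ to $a$, and then always to $b$. Otherwise player 3 waits at $s$ so as to enter $b$ at time $m+2$. This play has left $\rho$, and it visits $b$ only at times in $\{m+2,m+4,\ldots\}$. It therefore ends in $x$ or in the cycle. Player 3 pays at most $-2$ instead of $-1$. ∎

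## 3 Results

Our two main theorems answer Problems 1 and 2.

**Theorem 6.** *For each of the following properties, the set of three-player mean-payoff games that have it is not recursively enumerable:*

1. *there is a blame-free Nash equilibrium;*
2. *there is a Markov Nash equilibrium;*
3. *for every $\varepsilon>0$, there is a blame-free $\varepsilon$-equilibrium;*
4. *there is a randomised Markov Nash equilibrium.*

**Theorem 7.** *The set of three-player mean-payoff games that have a finite-state blame-free Nash equilibrium is recursively enumerable but undecidable. On this set, the least clock size of such an equilibrium is not bounded by any total computable function of the size of the game. Both statements also hold for finite-state Markov equilibria.*

Both theorems rest on one construction, which we describe first.

### 3.1 From Weighted Automata to Games

A *weighted automaton* $\mathcal A$ over a finite alphabet $\Sigma$ has a finite set $Q$ of states, a non-empty set $I\subseteq Q$ of initial states, transitions $\Delta\subseteq Q\times\Sigma\times Q$, and weights $\mathrm{wt}:\Delta\to\mathbb Q$. A *run* on $w=w_0w_1\ldots$ is an infinite sequence $\delta_0\delta_1\ldots$ of consecutive transitions that starts in $I$ and in which $\delta_j$ has label $w_j$.

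**Definition 8.** Let $\beta:\Sigma\to\mathbb Z$ and $\varepsilon\ge0$. For $w\in\Sigma^\omega$, put $B_n=\sum_{j<n}\beta(w_j)$. The word $w$ is *$\varepsilon$-good* for $(\mathcal A,\beta)$ if

- (G1) $\limsup_n |B_n|/n\le\varepsilon$, and
- (G2) every run on $w$ satisfies $\limsup_n W_n/n\ge-\varepsilon$, where $W_n=\sum_{j<n}\mathrm{wt}(\delta_j)$.

The game $\mathcal G(\mathcal A,\beta)$ consists of a copy of $\mathcal N$, two sinks $\mathsf{stop}$ and $\mathsf{shut}$, and the following vertices. Its initial vertex is $r$.

| vertex | owner | successors |
|---|---|---|
| $r$ | 3 | $s$ (in $\mathcal N$), $e$ |
| $e$ | 2 | $p,\ e'$ |
| $p$ | 3 | all $p_\ell$ with $\ell\in\Sigma$ |
| $p_\ell$ | 1 | $p$, $\mathsf{stop}$, all $g_\delta$ such that $\delta$ has label $\ell$ |
| $e'$ | 2 | all $q\in I$ |
| $q\in Q$ | 2 | $\mathsf{stop}$, all $g_\delta$ such that $\delta$ has source $q$ |
| $g_\delta$ for $\delta\in\Delta$ | 3 | the target of $\delta$, $\mathsf{shut}$ |

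The new edges have price zero, with the following exceptions.

| $(p,p_\ell)$ | $(q,g_\delta)$ | loop at $\mathsf{stop}$ | loop at $\mathsf{shut}$ |
|---|---|---|---|
| $(2\beta(\ell),\,0,\,-2\beta(\ell))$ | $(0,\,2\,\mathrm{wt}(\delta),\,2)$ | $(0,0,1)$ | $(-1,0,1)$ |

We call $g_\delta$ a *gate*. A schedule *opens* it at time $t$ if it moves to the target of $\delta$ at that time. To a word $w$ we associate the play
$$\rho^w=r\,e\,p\,p_{w_0}\,p\,p_{w_1}\ldots,$$
whose costs are
$$\Big(\limsup_n \frac{B_n}{n},\ \ 0,\ \ \limsup_n \frac{-B_n}{n}\Big).\tag{1}$$
Every other play through $e$ ends in a sink or alternates forever between states and gates, so it costs player 3 exactly $1$.

The play $\rho^w$ is at $p_{w_j}$ at time $2j+3$, so player 1 can leave it for a gate at time $2j+4$. A play through $e'$ also meets its gates at the times $4,6,8,\ldots$

**Proposition 9.** *Let $0\le\varepsilon<\frac12$.*

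*(a) If $\mathcal G(\mathcal A,\beta)$ has a blame-free $\varepsilon$-equilibrium, then there is an $\varepsilon$-good word. If the equilibrium is finite-state, the word can be chosen ultimately periodic.*

*(b) If there is a $0$-good word, then $\mathcal G(\mathcal A,\beta)$ has a Markov Nash equilibrium. If the word is ultimately periodic, the equilibrium can be chosen finite-state.*

*Proof.* (a) Let $[\rho,\tau]$ be an $\varepsilon$-equilibrium. If $\rho$ entered $\mathcal N$, shifting time by one would give a blame-free $\varepsilon$-equilibrium of $\mathcal N$, contrary to Lemma 5. Player 3 can secure a cost of at most $0$ along $r\,s\,b$, so $\mathrm{Cost}_3(\rho)\le\varepsilon<1$. Hence $\rho=\rho^w$ for some word $w$, which is ultimately periodic if $\rho$ is.

Player 1 can secure cost $0$ by moving to $\mathsf{stop}$, so $\mathrm{Cost}_1(\rho)\le\varepsilon$. By (1), the bounds on the costs of players 1 and 3 give (G1). In particular $\mathrm{Cost}_1(\rho)\ge-\varepsilon$.

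Let $\delta$ have label $w_j$. If $\tau(g_\delta,2j+4)=\mathsf{shut}$, player 1 can move from $p_{w_j}$ to $g_\delta$ and pay $-1$. This saves at least $1-\varepsilon>\varepsilon$, which is impossible. So at time $2j+4$ the schedule opens *every* gate with label $w_j$.

Player 2 can therefore move to $e'$ and follow any run on $w$. He then pays $\limsup_n W_n/n$. Since $\mathrm{Cost}_2(\rho)=0$, this gives (G2).

(b) Let $w$ be $0$-good. We define a schedule $\tau$ as follows.

- At all times, it moves $r\to e$, $e\to p$, $u\to a$, $a\to b$, $b\to y$, and $q\to\mathsf{stop}$ for $q\in Q$.
- At time $2j+2$, it moves $p\to p_{w_j}$.
- At time $2j+3$, it moves $p_{w_j}\to p$, and $p_\ell\to\mathsf{stop}$ for $\ell\ne w_j$.
- At time $2j+4$, it opens exactly the gates with label $w_j$.

In all remaining cases, $\tau$ takes a fixed successor of the vertex. The profile $[\rho^w,\tau]$ is Markov, and it is finite-state if $w$ is ultimately periodic. By (1) and (G1), its costs are $(0,0,0)$.

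If player 1 deviates, he moves either to $\mathsf{stop}$ or to an open gate. An open gate leads to a state and then to $\mathsf{stop}$, so he pays $0$ in both cases.

If player 2 deviates, he either ends in a sink and pays $0$, or passes through open gates forever. In the latter case he follows a run on $w$, and pays at least $0$ by (G2).

If player 3 enters $\mathcal N$, the play stays at $s$ or ends in $y$, so he pays at least $0$. His only other deviation is to choose a wrong letter at $p$, which leads to $\mathsf{stop}$ and costs him $1$. ∎

### 3.2 Proof of Theorem 6

An *affine system* is a finite family $(U_i,f_i)_{i\in J}$. The $U_i\subseteq\mathbb R^2$ are pairwise disjoint closed unit squares with integer corners, and the $f_i:\mathbb R^2\to\mathbb R^2$ are affine maps with rational coefficients. An *orbit* is a finite or infinite sequence of points $\xi_j\in U_{i_j}$ in which consecutive points satisfy $\xi_{j+1}=f_{i_j}(\xi_j)$.

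**Theorem 10** (Kari [11], building on Hooper [10])**.** *It is undecidable whether an affine system has an infinite orbit.*

By compactness, a system has no infinite orbit if and only if, for some $T$, it has no orbit with $T$ points. For a given $T$, this can be checked by linear programming. The systems without an infinite orbit are thus recursively enumerable, so the systems with one are not.

A mean payoff does not see errors of density zero. We therefore encode each point by a long row of letters, so that a violation of the dynamics has a weight proportional to the length of the row. A limit superior can also be dominated by rows that are long compared with their whole past. Condition (G1) serves to exclude such rows.

**Lemma 11.** *From an affine system one can compute $(\mathcal A,\beta)$ with the following properties. If there is an infinite orbit, there is a $0$-good word. Otherwise, for some $\varepsilon\in(0,\frac14]$, there is no $\varepsilon$-good word.*

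*Proof.* The letters are $\#$ and the pairs $(i,c)$, where $i\in J$ and $c$ is a corner of $U_i$. Put $\beta(\#)=-1$ and $\beta(i,c)=1$. Define vectors in $\mathbb Q^3$ by
$$P(i,c)=(1,c),\qquad F(i,c)=(1,f_i(c)),$$
and extend $P$ and $F$ additively to words without $\#$. Let $K$ be the maximum of $\|P(i,c)\|_1+\|F(i,c)\|_1$.

The states of $\mathcal A$ are $\bot$ and the triples $(\varphi,\psi,o)$ with $\varphi,\psi\in\{-1,1\}^3$ and $o\in J\cup\{*\}$. The triples with $o=*$ are initial. The transitions are as follows.

- On $(i,c)$, a state $(\varphi,\psi,o)$ with $o\in\{*,i\}$ moves to $(\varphi,\psi,i)$, with weight $\psi\cdot F(i,c)-\varphi\cdot P(i,c)$. If $o\notin\{*,i\}$, it moves to $\bot$ with weight $0$.
- On $\#$, a state $(\varphi,\psi,*)$ loops, and a state $(\varphi,\psi,i)$ with $i\in J$ moves to $(\psi,\chi,*)$ for any $\chi\in\{-1,1\}^3$. These transitions have weight $0$.
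- The state $\bot$ loops on every letter with weight $-1$.

A *row* of a word is a maximal non-empty factor without $\#$. It is *uniform* if all its letters have the same index $i$.

Suppose that $w$ has infinitely many rows $R_1,R_2,\ldots$, all uniform. The runs on $w$ then correspond to the sequences $\varphi_0,\varphi_1,\ldots$ in $\{-1,1\}^3$, where $R_j$ is read with the pair $(\varphi_{j-1},\varphi_j)$. Put
$$D_j=F(R_j)-P(R_{j+1}).$$
The rows $R_1,\ldots,R_N$ have total weight $\sum_{j=1}^{N-1}\varphi_j\cdot D_j+\varphi_N\cdot F(R_N)-\varphi_0\cdot P(R_1)$. So if $R_N$ is the last row that meets the first $n$ letters, then
$$\Big|W_n-\sum_{j=1}^{N-1}\varphi_j\cdot D_j\Big|\le 2K\big(|R_1|+|R_N|\big).\tag{2}$$

*Suppose there is an infinite orbit $\xi_1,\xi_2,\ldots$* Write $\xi_j$ as a convex combination $\sum_c\alpha_{j,c}\,c$ of the corners of $U_{i_j}$. Choose a row $R_j$ of length $j$ and index $i_j$ in which the number of letters $(i_j,c)$ differs from $j\alpha_{j,c}$ by at most $1$. Since $f_{i_j}$ is affine,
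$$P(R_j)=j\,(1,\xi_j)+O(1),\qquad F(R_j)=j\,(1,\xi_{j+1})+O(1).$$
The orbit is bounded, so $D_j=O(1)$.

Let $w=R_1\#R_2\#^2R_3\#^3\ldots$ For this word, $N=O(\sqrt n)$ and $|B_n|\le N$. By (2), every run satisfies $|W_n|=O(N)$. Hence $w$ is $0$-good.

*Suppose there is no infinite orbit.* Choose $T\ge2$ such that no orbit has $T$ points. We claim that there is $\eta>0$ such that any $T$ uniform rows satisfy
$$\sum_{j=1}^{T-1}\|F(R_j)-P(R_{j+1})\|_1\ \ge\ \eta\sum_{j=1}^{T}|R_j|.\tag{3}$$

Fix the indices $i_1,\ldots,i_T$, for which there are finitely many choices. Both sides of (3) are homogeneous in the letter counts of the rows. Let these counts range over the non-negative reals with total sum $1$. The left-hand side is continuous on this compact set.

If it vanished somewhere, the first coordinate would show that every row has mass $1/T$. The other two coordinates would then show that the barycentres of the rows, which lie in the squares $U_{i_j}$, form an orbit with $T$ points. The minimum is therefore positive, which proves (3).

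Now let $w$ be $\varepsilon$-good with $0<\varepsilon\le\frac14$. By (G1), there is $C\ge0$ with $|B_n|\le2\varepsilon n+C$ for all $n$. Among the first $n$ letters, at least $n/4-C$ are thus equal to $\#$, and at least $n/4-C$ are not. In particular there are infinitely many rows, all finite. They are uniform, since otherwise some run reaches $\bot$ and has mean weight $-1$.

A row of length $L$ that is preceded by $t$ letters satisfies
$$L=B_{t+L}-B_t\le2\varepsilon(2t+L)+2C.$$
Hence every row that meets the first $n$ letters has length at most $L_n:=8\varepsilon n+4C$.

Take a run with $\varphi_j\cdot D_j=-\|D_j\|_1$ for all $j\ge1$. Split $R_1,\ldots,R_N$ into groups of $T$ consecutive rows, with fewer than $T$ rows left over. Applying (3) to each group and using (2), we obtain
$$W_n\le-\eta\Big(\frac n4-C-TL_n\Big)+4KL_n.$$
Together with (G2), this gives
$$-\varepsilon\le-\frac\eta4+8\varepsilon(\eta T+4K).$$
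The constants $\eta,T,K$ depend only on the system, and the inequality fails for all sufficiently small $\varepsilon$. ∎

*Proof of Theorem 6.* Map an affine system to $\mathcal G(\mathcal A,\beta)$, with $(\mathcal A,\beta)$ as in Lemma 11.

If there is an infinite orbit, Proposition 9(b) gives a Markov Nash equilibrium. Randomising cannot help a deviator against a pure profile, so all four properties hold.

If there is none, then by Proposition 9(a) there is $\varepsilon>0$ for which no blame-free $\varepsilon$-equilibrium exists. So properties 1–3 fail. There is no $0$-good word either, so property 4 fails by Lemma 17 in the Appendix. ∎

### 3.3 Proof of Theorem 7

**Theorem 12** (Krob [12]; see also [2])**.** *Given a finite automaton $\mathcal B$ with integer weights, initial states and final states, it is undecidable whether every finite word has an accepting run of total weight at most $0$.*

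*Proof of Theorem 7.* We build $\mathcal A$ from $\mathcal B$, and take $\beta=0$. Add a new letter $\#$, with a transition of weight $-1$ from every final state to every initial state of $\mathcal B$. Add two states $\iota$ and $\kappa$. The state $\iota$ is initial, and on every letter it may loop or move to $\kappa$, with weight $0$. The state $\kappa$ loops with weight $-1$ on every letter except $\#$, on which it has no transition.

Suppose that all accepting runs of $\mathcal B$ on some finite word $\mathbf u$ have weight at least $1$. Consider the word $(\mathbf u\#)^\omega$. No infinite run on it enters $\kappa$, and the run that stays in $\iota$ has weight $0$. Every other run has weight at least $0$ on each block $\mathbf u\#$. So this periodic word is $0$-good.

Suppose instead that every finite word has an accepting run of weight at most $0$, and let $w$ be ultimately periodic. If $w$ contains finitely many $\#$, some run ends in $\kappa$ and has mean weight $-1$. Otherwise $w=\mathbf u_1\#\mathbf u_2\#\ldots$, where the blocks $\mathbf u_j\#$ have length at most some $L$. Some run has weight at most $-1$ on every block, so it satisfies $\limsup_n W_n/n\le-1/L$. In both cases $w$ is not $0$-good.

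By Proposition 9 with $\varepsilon=0$, the game $\mathcal G(\mathcal A,0)$ has a finite-state Markov equilibrium under the first supposition. Under the second, it has no finite-state blame-free equilibrium. Both existence problems are therefore undecidable.

For each $m$, a game has finitely many blame-free profiles with a clock of size $m$. For each of them, we can decide whether it is a Nash equilibrium. Indeed, take the product of the graph with the counter and the alarm bit, and fix the moves of all players but $i$. The least cost that $i$ can obtain is the least mean price of a reachable cycle in this finite graph.

Both problems are thus recursively enumerable, and a computable bound on $m$ would make them decidable. ∎

**Corollary 13.** *Some three-player mean-payoff game has a Markov Nash equilibrium, but no finite-state blame-free Nash equilibrium.*

*Proof.* Otherwise, an affine system would have an infinite orbit exactly when its game in Section 3.2 has a finite-state blame-free equilibrium. The latter property is recursively enumerable, and the former is not. ∎

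*Remark 14.* The results for pure strategies remain true if, for a fixed $d$, schedules may also read the $d$ vertices before the current one. Replace each vertex $v$ by a path $v^0\ldots v^d$ with prices zero. Replace each edge $(v,v')$ by an edge from $v^d$ to $v'^0$, with its prices multiplied by $d+1$. Costs are unchanged, and whenever a choice is made, the current vertex determines the previous $d$.

## 4 Applications

We now consider Problem 1 for the four classical quantitative objectives treated in [6]. The two positive statements below use known techniques. They delimit the scope of our main results.

### 4.1 Average Objectives

Mean-payoff games are the price-per-reward-average games in which all rewards equal $1$. The undecidability statements therefore cover this class too.

Our construction needs moves that change what a player can guarantee. Without such moves, the players can be punished in rotation, as in games with several limit-superior objectives [16]. Write $\mathrm{Val}^i(v)$ for the value at $v$ of the zero-sum game in which player $i$ minimises $\mathrm{Cost}_i$ against all the others.

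**Proposition 15.** *A mean-payoff game with any number of players has a blame-free Nash equilibrium if each function $\mathrm{Val}^i$ is constant on $V$.*

*Proof.* Let $\Pi=\{1,\ldots,k\}$, and take $\sigma_i^\star,\sigma_{-i}^\star$ as in Remark 3. The outcome $\rho$ of $(\sigma_i^\star)_{i\in\Pi}$ satisfies $\mathrm{Cost}_i(\rho)\le\mathrm{Val}^i$. At the times in $[n!,(n+1)!)$, let $\tau$ follow $\sigma_{-i}^\star$ outside $V_i$, where $i\equiv n\pmod k$.

Every cycle consistent with $\sigma_{-i}^\star$ has mean $\pi_i$-price at least $\mathrm{Val}^i$. Every consistent path of length $L$ thus has price at least $L\cdot\mathrm{Val}^i-O(1)$. If player $i$ leaves $\rho$, his average price at time $(n+1)!$ is therefore at least $\mathrm{Val}^i-O(1/n)$ for all large $n\equiv i \pmod k$. His cost is at least $\mathrm{Val}^i$. ∎

### 4.2 Discounted and Reachability Objectives

A game is *cost-prefix-linear* [6] if, for each player $i$ and each finite path $hv$, there are $a\in\mathbb R$ and $b\ge0$ with $\mathrm{Cost}_i(h\rho)=a+b\cdot\mathrm{Cost}_i(\rho)$ for all plays $\rho$ from $v$. The next statement is the usual limit of backward induction, as in Fudenberg and Levine [8].

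**Proposition 16.** *A cost-prefix-linear game has a Markov Nash equilibrium if its cost functions are continuous from the product topology to $[-\infty,+\infty]$.*

*Proof.* For each $n$, define a schedule $\tau^n$ arbitrarily at times $t\ge n$, and backwards for $t<n$. At $(v,t)$, the owner of $v$ chooses a move that minimises his cost for the play from $v$, given that $\tau^n$ is followed afterwards. By prefix-linearity, adding a common prefix preserves weak inequalities between the costs of plays from the same vertex. By backward induction, no deviation confined to the first $n$ moves is profitable against $\tau^n$.

Let $\tau$ be the pointwise limit of a subsequence of $(\tau^n)$, and let $\rho'$ result from a deviation of player $i$ against $\tau$. For each $m$, take $n\ge m$ such that $\tau^n$ and $\tau$ agree before time $m$. Following $\rho'$ for $m$ moves and then $\tau^n$ costs player $i$ at least as much as the outcome of $\tau^n$. As $m\to\infty$, these two plays converge to $\rho'$ and to the outcome of $\tau$. Continuity gives the claim. ∎

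This covers discounted-price objectives, reachability-price objectives with strictly positive prices, and any mixture of the two. We do not settle Problem 1 for reachability-price games with zero or negative prices.

## References

1. M. Alluwaym, J. C. A. Main, and S. Schewe. Simple Nash equilibria for qualitative multiplayer games. arXiv:2607.07151, 2026.
2. S. Almagor, U. Boker, and O. Kupferman. What's decidable about weighted automata? *Information and Computation*, 282, 2022.
3. E. Boros, V. Gurvich, M. Milanič, V. Oudalov, and J. Vičič. A three-person deterministic graphical game without Nash equilibria. *Discrete Applied Mathematics*, 243, 2018. arXiv:1610.07701.
4. P. Bouyer. Games on graphs with a public signal monitoring. In *FoSSaCS*, 2018.
5. P. Bouyer and N. Thomasset. Nash equilibria in games over graphs equipped with a communication mechanism. In *MFCS*, 2019.
6. T. Brihaye, J. De Pril, and S. Schewe. Multiplayer cost games with simple Nash equilibria. In *LFCS*, 2013.
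7. A. Degorre, L. Doyen, R. Gentilini, J.-F. Raskin, and S. Toruńczyk. Energy and mean-payoff games with imperfect information. In *CSL*, 2010.
8. D. Fudenberg and D. Levine. Subgame-perfect equilibria of finite- and infinite-horizon games. *Journal of Economic Theory*, 31(2), 1983.
9. V. Gurvich. A stochastic game with complete information and without equilibrium situations in pure stationary strategies. *Russian Mathematical Surveys*, 43(2), 1988.
10. P. K. Hooper. The undecidability of the Turing machine immortality problem. *Journal of Symbolic Logic*, 31(2), 1966.
11. J. Kari. On the undecidability of the tiling problem. In *SOFSEM*, 2008. See also: Piecewise affine functions, Sturmian sequences and Wang tiles. *Fundamenta Informaticae*, 145(3):257–277, 2016.
12. D. Krob. The equality problem for rational series with multiplicities in the tropical semiring is undecidable. *International Journal of Algebra and Computation*, 4(3), 1994.
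13. J. C. A. Main. Arena-independent memory bounds for Nash equilibria in reachability games. In *STACS*, 2024.
14. F. Thuijsman and T. E. S. Raghavan. Perfect information stochastic games and related classes. *International Journal of Game Theory*, 26(3), 1997.
15. M. Ummels and D. Wojtczak. The complexity of Nash equilibria in limit-average games. In *CONCUR*, 2011.
16. Y. Velner, K. Chatterjee, L. Doyen, T. A. Henzinger, A. Rabinovich, and J.-F. Raskin. The complexity of multi-mean-payoff and multi-energy games. *Information and Computation*, 241, 2015.

## Technical Appendix

### A Randomised Markov Equilibria

**Lemma 17.** *The game $\mathcal N$ has no randomised Markov Nash equilibrium. If $\mathcal G(\mathcal A,\beta)$ has one, then there is a $0$-good word.*

*Proof.* Call a history *reached* if it has positive probability. In an equilibrium, a player's conditional expected cost after a reached history is at most what he can secure from there. Costs are bounded, so by Lévy's zero–one law these conditional expectations converge almost surely to the cost of the play. This gives the following fact.

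(∗) Almost surely, if a player can secure a cost of at most $\gamma$ after infinitely many prefixes of the play, then the play costs him at most $\gamma$.

*The game $\mathcal N$.* Suppose there is an equilibrium. By (∗), staying at $s$ and ending in the cycle both have probability $0$. After a reached history ending in $b$, player 2 can secure cost $1$, and only $x$ and $y$ remain possible. So $y$ follows almost surely.

Consider a reached history ending in $u$. If its extension by $ab$ is reached, player 1 can obtain cost $0$, so $y$ follows almost surely. Otherwise only $z$ and $x$ remain possible, and $z$ follows almost surely because player 1 can secure cost $1$. Player 3 alone decides when and how to leave $s$, and he prefers $z$ to $y$. Hence the play ends almost surely in $y$, or almost surely in $z$.

Suppose it ends in $y$. The move $a\to x$ must have positive probability at some time $t\ge2$, since otherwise player 2 could obtain the cycle. By entering $u$ at time $t-1$, player 3 gets a negative expected cost instead of $0$, a contradiction.

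Suppose it ends in $z$, and let $u$ be reached at time $m$. Let $\theta_j$ be the probability of the move $b\to a$ at time $m+2j$. Player 1 cannot obtain $y$ almost surely by moving from $u$ to $a$ and then always to $b$, since this would be profitable. So $\prod_{j\ge1}\theta_j>0$, and hence $\prod_{j\ge n}\theta_j>\frac12$ for some $n\ge1$. By entering $b$ at time $m+2n$, player 3 avoids $y$ with probability above $\frac12$. His expected cost is then below $-1$, a contradiction.

*The game $\mathcal G(\mathcal A,\beta)$.* By the first part, an equilibrium enters $\mathcal N$ with probability $0$. By (∗), almost every play of the form $\rho^w$ costs player 1 at most $0$. By (1), it then costs player 3 at least $0$. All other plays through $e$ cost player 3 exactly $1$, and he can secure $0$ at $r$. Hence, almost surely, the play is some $\rho^w$ with $B_n/n\to0$, and its costs are $(0,0,0)$.

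Fix such a word $w$ for which every prefix of $\rho^w$ is reached. A play through a gate costs player 1 either $0$ or $-1$, and it costs him $-1$ if the gate is shut. Every gate with label $w_j$ is therefore open with probability $1$ at time $2j+4$, since otherwise player 1 would gain by moving there. Player 2 can thus follow any run on $w$ with probability $1$, and (G2) holds with $\varepsilon=0$. ∎
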